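# A sharp geometric rate for optimal stopping by two-sided exits in a spectrally negative Lévy model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v$ be the undiscounted optimal stopping value of a continuous reward $g\ge0$ for a spectrally negative Lévy process drifting to $+\infty$. Egami and Koike construct $v$ by composing two-sided exit operators. They state that the number of steps is at most the number of strictly subharmonic components of $g$. We show that this bound fails for every such process with jumps: there is a smooth reward with one subharmonic component for which no finite composition equals $v$. We then find the sharp substitute. If $T$ selects the best exit interval at each starting point and $v-g$ is bounded, then
$$\|v-T^kg\|_\infty\le 2^{1-k}\|v-g\|_\infty .$$
As a constant valid for all such processes and rewards, $2^{1-k}$ is best possible for every $k\ge1$. The estimate comes from a sharp property of the paths: before leaving an arbitrary open set, the process visits more than $k$ of its components with probability at most $2^{1-k}$.

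**Key words:** Optimal stopping; spectrally negative Lévy processes; two-sided exit problem; scale functions; sharp constants.

## 1. Introduction

### 1.1. The problem

This paper asks how many two-sided exit problems must be composed to solve an optimal stopping problem for a Lévy process without upward jumps. Let $X$ be such a process, with non-monotone paths and with law $\mathbb P_x$ when started at $x$. We write $\psi(\theta)=\log\mathbb E_0e^{\theta X_1}$ for its Laplace exponent, $\sigma$ for its Gaussian coefficient and $\mathcal L$ for its generator. Let $\nu$ be the Lévy measure of $-X$, which is carried by $(0,\infty)$.

The following holds unless stated otherwise.

**Assumption 1.**

1. $\psi'(0+)>0$, that is, $X$ drifts to $+\infty$.
2. Rewards are continuous functions $g:\mathbb R\to[0,\infty)$.

The value function and the continuation region are
$$v(x)=\sup_\tau\mathbb E_x[g(X_\tau)],\qquad C=\{v>g\},$$
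where $\tau$ ranges over finite stopping times. Discounted problems reduce to this setting by a change of measure (Corollary 4.2).

For an open set $U$, put
$$\tau_U=\inf\{t\ge0:X_t\notin U\},\qquad H_Uf(x)=\mathbb E_x[f(X_{\tau_U});\tau_U<\infty].$$
When $U$ is an interval, $H_U$ is explicit in terms of the scale function. The best result obtainable from one such operator is
$$Tf(x)=\sup\{H_Jf(x):J\text{ a bounded open interval}\}.$$
We have $g\le Tg\le T^2g\le\dots\le v$. Moreover, $T^kg$ dominates every composition of $k$ interval exit operators applied to $g$ (Section 2.2). With $\|\cdot\|$ the supremum norm, our object of study is
$$\rho_k(X)=\sup\left\{\frac{\|v-T^kg\|}{\|v-g\|}:\ g\text{ a reward with }0<\|v-g\|<\infty\right\},\qquad k\ge1. \tag{1.1}$$

### 1.2. Literature review and research motivation

For one-dimensional diffusions a single exit problem suffices, because a continuous path cannot move between components of $C$ without meeting the stopping region. This underlies the concave-majorant description of the value [3]. For smooth rewards, Crocce and Mordecki [2, Theorem 2.1] show that $C$ has at most $n$ components, where $n$ is the number of intervals on which the reward is strictly subharmonic. For Lévy processes, much of the literature concerns cases where one threshold or one interval is optimal; see for instance [10, 11].

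Egami and Koike [4] treat general rewards for spectrally negative processes that have bounded variation or $\sigma>0$, and whose Lévy measure has no atoms. They remove the subharmonic components from left to right, applying one exit operator at each step. Their Proposition 5.2 asserts that $v$ is reached after $m\le n$ steps.

Their later paper [5] gives a different algorithm for a wider class of processes. It enlarges a subset of the stopping region, and its convergence is proved without a rate. An iteration of harmonic envelopes for multidimensional problems appears in [12]. Our iteration of $T$ is analogous to the lamination formula of Kohn and Strang [8].

We determine what a finite number of exit operators can achieve under Assumption 1.

* **Finite termination fails whenever there are jumps.** If $\nu\ne0$, there is a smooth bounded reward with $n=1$ for which $C$ has infinitely many components and $T^kg\neq v$ for all $k$ (Proposition 5.1). So the bound $m\le n$ in [4] is false, and no other choice of intervals repairs it.
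* **The error decays at a universal geometric rate.** We always have $\rho_k(X)\le2^{1-k}$. If $\nu\ne0$, then also $\rho_k(X)\ge c^k$ for some $c=c(X)>0$ (Corollary 4.1). For every process with jumps, the worst-case number of rounds needed for relative accuracy $\varepsilon$ is therefore of order $\log(1/\varepsilon)$.
* **The constant is sharp.** We have $\rho_k(X)=2^{1-k}$ for all $k$ if $\sigma=0$ and $\psi$ is regularly varying at infinity with index $2$. The constant cannot be lowered over the class of processes in [4] either (Section 6.2). With jumps in both directions, $\rho_k$ can equal $1$ for all $k$ (Section 6.3).

The central result concerns paths. Before leaving an open set, $X$ visits more than $k$ of its components with probability at most $2^{1-k}$ (Proposition 3.1). However complicated $C$ may be, the process stopped on leaving it visits at most three components on average. Proposition 4.1 identifies $\rho_k(X)$ exactly with the supremum of these probabilities.

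Exact formulas are known for the process killed on a two-point set [14]. We know of no earlier bound of the above kind that is uniform over all sets and all processes.

Our lower bounds use a device familiar from obstacle problems: a contact set is prescribed by subtracting a bump from a superharmonic function (compare [6]). The additional work here is to control $n$ and to rule out every competing sequence of intervals. The nearly extremal rewards in (1.1) may depend on $k$, and we do not bound their $n$. We count applications of $T$, each of which optimizes over two endpoints at every starting point.

Section 2 collects the tools. Section 3 proves the path estimate and its sharpness, and Section 4 transfers both to optimal stopping. Section 5 gives the counterexample to finite termination, and Section 6 contains examples. An elementary integral inequality is proved in Appendix A.

## 2. Mathematical tools

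### 2.1. Scale functions and exit laws

We use the following facts from [9, Chapter 8]. The scale function $W$ vanishes on $(-\infty,0)$ and is positive, continuous and increasing on $(0,\infty)$. Its Laplace transform is $1/\psi$. For $a<x<b$,
$$\mathbb P_x(X_{\tau_{(a,b)}}=b)=\frac{W(x-a)}{W(b-a)},\qquad \mathbb P_x(\tau_{(a,\infty)}=\infty)=\psi'(0+)W(x-a). \tag{2.1}$$
The process hits every level above its starting point. If $\sigma=0$, then almost surely it does not leave $(a,b)$ or $(a,\infty)$ at the point $a$.

The process killed on leaving $(0,b)$ has Green density
$$G_b(x,y)=\frac{W(x)W(b-y)}{W(b)}-W(x-y),\qquad G_\infty(x,y)=W(x)-W(x-y). \tag{2.2}$$
For $0<x<b\le\infty$, $\tau=\tau_{(0,b)}$ and Borel $F\ge0$, the compensation formula gives
$$\mathbb E_x[F(-X_\tau);\tau<\infty,\ X_\tau<0]=\int\nu(dz)\int_0^{b\wedge z}G_b(x,y)F(z-y)\,dy. \tag{2.3}$$
In particular, exit laws are absolutely continuous below the lower endpoint.

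**Lemma 2.1.** *Let $-\infty<a<x<b\le\infty$ and $\tau=\tau_{(a,b)}$.*

1. *If $b<\infty$, then $\mathbb E_x[b-X_\tau;X_\tau\le a]\le b-x$.*
2. *On $(0,\infty)$, $W(y)/y$ is non-increasing and $\log W$ is concave.*
3. *The law of $a-X_\tau$ on the event of a downward exit is dominated by a sub-probability measure consisting of an atom at $0$ and a non-increasing density on $(0,\infty)$.*

*Proof.* Wald's identity gives $\mathbb E_xX_\tau\ge x$. Since $X_\tau=b$ at an upward exit, (1) follows.

With $a=0$, (1) and (2.1) give $b(1-W(x)/W(b))\le b-x$, that is, $W(x)/x\ge W(b)/b$. Next, $W(y)/W(y+\delta)$ is the probability that $X$, started at $0$, reaches $\delta$ before $(-\infty,-y]$. This is non-decreasing in $y$, so the continuous function $\log W$ is concave.

For (3), take $a=0$. The law in question is dominated by the corresponding law for $b=\infty$. By (2.3), the latter has density
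$$s\mapsto\int_{(s,\infty)}[W(x)-W(x-z+s)]\,\nu(dz)$$
on $(0,\infty)$, which is non-increasing. ∎

**Remark 2.1.** Let $z_0>0$ belong to the support of $\nu$, and fix $k\geq1$ and $\delta>0$. With positive $\mathbb P_x$-probability, the path passes successively through the $\delta$-neighbourhoods of $x,x-z_0,\dots,x-kz_0$ without leaving their union. To see this, split off the jumps of size close to $z_0$ as an independent compound Poisson process. In a short time interval, that process can jump exactly $k$ times while the remainder stays small.

### 2.2. Superharmonic functions and the operator $T$

The value $v$ is the least excessive majorant of $g$ [13, Section 3.3, Theorem 1]. When $v$ is finite, optional sampling therefore applies to the non-negative supermartingale $v(X_t)$.

By spatial homogeneity and Fatou's lemma, $v$ is lower semicontinuous. For the same reason, $T$ preserves the class of non-negative lower semicontinuous functions. Intervals that do not contain $x$ show that $Tf\ge f$. Since $H_Jv\le v$, we have $T^kg\le v$.

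For non-negative lower semicontinuous $f$, the inequality $H_Jf\le Tf$ extends to closed and to unbounded intervals $J$. This follows by approximation, right-continuity of the paths and Fatou's lemma. Hence, for arbitrary intervals $J_1,\dots,J_k$,
$$H_{J_k}\cdots H_{J_1}g\le T^kg. \tag{2.4}$$

### 2.3. Rewards with a prescribed value function

Write
$$G\mu(x)=\mathbb E_x\int_0^\infty\mu(X_t)\,dt,\qquad G_J\mu(x)=\mathbb E_x\int_0^{\tau_J}\mu(X_t)\,dt.$$
Sending the lower endpoint to $-\infty$ in (2.2) shows that $G$ is convolution with a function bounded by $1/\psi'(0+)$.

Let $\mathcal S_+$ be the class of non-negative Schwartz functions. Every closed set is the zero set of some member of $\mathcal S_+$. Let $C_b^\infty$ be the class of bounded smooth functions with bounded derivatives of all orders. For $\mu\in\mathcal S_+$ we have $G\mu\in C_b^\infty$ and $\mathcal LG\mu=-\mu$. For every finite stopping time $\tau$,
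$$\mathbb E_x[G\mu(X_\tau)]=G\mu(x)-\mathbb E_x\int_0^\tau\mu(X_t)\,dt. \tag{2.5}$$
We also use the minimum principle: if $0\le u\in C_b^\infty$ and $u(x)=0$, then $\mathcal Lu(x)\ge0$.

**Lemma 2.2.** *Let $u\in C_b^\infty$ satisfy $0\le u\le1$ and have a zero set that is unbounded above. Let $\mu\in\mathcal S_+$ satisfy $\mu u=0$. Then the reward $g=1+G\mu-u$ has value $v=1+G\mu$. In particular, $C=\{u>0\}$.*

*Proof.* By (2.5), $v\le1+G\mu$. The exit time from $\{u>0\}$ is finite, because $X$ hits every higher level. By (2.5) again, it attains this bound. ∎

## 3. The number of components visited

For an open set $U$, let $N_U$ be the number of components of $U$ that meet $\{X_t:t<\tau_U\}$. Put $p_k(x)=\mathbb P_x(N_U>k)$.

An upward exit from a component is an exit from $U$. After a downward exit, the process cannot return to that component before $\tau_U$. The strong Markov property therefore gives
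$$p_0=\mathbf 1_U,\qquad p_{k+1}=H_Ip_k\ \text{ on each component }I,\qquad p_{k+1}=0\ \text{ off }U. \tag{3.1}$$

**Proposition 3.1.** *For every open $U\subset\mathbb R$, every $x$ and every $k\ge1$,*
$$\mathbb P_x(N_U>k)\le2^{1-k}.$$
*In particular, $\mathbb E_xN_U\le3$.*

**Proposition 3.2.** *Suppose that $\sigma=0$ and that $\psi$ is regularly varying at infinity with index $2$. For every $\varepsilon>0$ there are an open set $U$ and a point $x\in U$ such that*
$$\mathbb P_x(N_U>k)\ge(1-\varepsilon)2^{1-k}\quad\text{for all }k\ge1.$$

### 3.1. The upper bound

A single step of (3.1) need not reduce the supremum norm, since a process started near the bottom of a component may be very likely to jump out of it. We therefore propagate a pointwise bound together with a bound on averages.

**Definition 3.1.** A Borel function $h:[0,\infty)\to[0,2]$ is *admissible* if $h(0)\le1$ and $\int_0^sh\le s$ for all $s>0$.

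The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let $\omega:(0,1)\to[0,\infty)$ be bounded and unimodal, and extend it by zero. Suppose that $\omega(\xi)/\xi$ is non-increasing and $\omega(\xi)/(1-\xi)$ is non-decreasing on $(0,1)$. Then, for every admissible $h$ and every $d\in\mathbb R$,*
$$\int_0^\infty\omega(s-d)h(s)\,ds\le\int_0^\infty\omega(s-d)(1+s)\,ds.$$

**Lemma 3.2.** *Let $h$ be admissible, let $-\infty<a<b\le\infty$, and put $\tau=\tau_{(a,b)}$. Define*
$$\phi(x)=\mathbb E_x[h(a-X_\tau);\tau<\infty,\ X_\tau\le a],\qquad x<b.$$

1. *We have $\phi\le1$ on $[a,b)$.*
2. *If $b<\infty$, then $\int_c^b\phi\le(b-c)/2$ for every $c\in[a,b)$.*

*Proof.* A non-increasing density $f$ on $(0,\infty)$ is a mixture of indicators of intervals $(0,s)$. Hence $\int hf\le\int f$. Together with $h(0)\le1$ and Lemma 2.1(3), this proves (1).

We prove (2) first for $c=a$. Admissibility and Assumption 1 are invariant under spatial scaling, so we may take $(a,b)=(0,1)$. Let $\overline W(\xi)=\int_0^\xi W$ and $\kappa=\overline W(1)/W(1)$. By (2.2),
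$$\int_0^1G_1(x,y)\,dx=\omega(1-y),\qquad\text{where }\ \omega(\xi)=\kappa W(\xi)-\overline W(\xi).$$
The function $\omega$ is bounded and non-negative on $(0,1)$, and $\omega(1-)=0$. We check the remaining hypotheses of Lemma 3.1.

The ratio $W(\xi)/\xi$ is non-increasing and $\overline W(\xi)/\xi$ is non-decreasing. Thus $\omega(\xi)/\xi$ is non-increasing.

Since $\log W$ is concave, $\omega$ is locally Lipschitz, and almost everywhere
$$-\omega'=W\cdot(1-\kappa W'/W).$$
Both factors are non-decreasing and the first is positive. So there is $\xi^*\in[0,1]$ such that $\omega$ is non-decreasing on $(0,\xi^*)$, and non-increasing and concave on $(\xi^*,1)$. In particular, $\omega$ is unimodal. The ratio $\omega(\xi)/(1-\xi)$ is non-decreasing on the first interval because $\omega$ is. It is non-decreasing on the second by concavity and $\omega(1-)=0$.

Extend $\omega$ by zero outside $(0,1)$. Integrating (2.3) in $x$ gives
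$$\int_0^1\mathbb E_x[F(-X_\tau);X_\tau<0]\,dx=\int\nu(dz)\int_0^\infty\omega(s-z+1)F(s)\,ds.$$
By Lemma 3.1 with $d=z-1$, this quantity is no larger for $F=h$ than for $F(s)=1+s$. On $\{X_\tau=0\}$ we use $h(0)\le1$. Lemma 2.1(1) now yields
$$\int_0^1\phi(x)\,dx\le\int_0^1\mathbb E_x[1-X_\tau;X_\tau\le0]\,dx\le\int_0^1(1-x)\,dx=\frac12.$$

Finally, let $a<c<b$ and set $\tilde h(s)=\phi(c-s)$. By (1), $\tilde h\le1$ on $[0,c-a]$. For larger $s$ we have $\tilde h(s)=h(s-c+a)$. Hence $\tilde h$ is admissible. By the strong Markov property,
$$\phi(x)=\mathbb E_x\big[\tilde h(c-X_{\tau_{(c,b)}});X_{\tau_{(c,b)}}\le c\big],\qquad c<x<b.$$
The case already proved, applied to $\tilde h$ and $(c,b)$, gives (2). ∎

*Proof of Proposition 3.1.* We show by induction on $k\geq0$ that
$$2^kp_k\le2,\qquad\int_y^b2^kp_k\le b-y\quad\text{for all real }b\notin U\text{ and }y<b. \tag{3.2}$$
This is clear for $k=0$. Assume it for $k$, and let $(a,b)$ be a component of $U$.

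If $a=-\infty$, then $p_{k+1}=0$ on the component. Otherwise $h(s)=2^kp_k(a-s)$ is admissible, with $h(0)=0$. Since $p_k$ vanishes off $U$, (3.1) shows that $2^kp_{k+1}$ coincides on $(a,b)$ with the function $\phi$ of Lemma 3.2. Therefore $2^{k+1}p_{k+1}\le2$ there. If $b<\infty$, we also get
$$\int_c^b2^{k+1}p_{k+1}\le b-c,\qquad a\le c<b.$$

For a real $b'\notin U$ and $y<b'$, the set $(y,b')\cap U$ is a disjoint union of intervals, each ending at the right endpoint of a component. Summing over them gives (3.2) for $k+1$.

The bound on the mean follows from $\mathbb E_xN_U=\sum_{k\ge0}p_k(x)\le1+2$. ∎

### 3.2. Sharpness

The processes in Proposition 3.2 resemble Brownian motion on small scales, but they never creep downwards. Started uniformly in a short interval, such a process exits downwards with probability close to $1/2$ and lands just below the endpoint. We fill the landing zone with much shorter intervals and repeat.

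**Lemma 3.3.** *Assume the hypotheses of Proposition 3.2. Let $\lambda$ be an absolutely continuous measure of finite mass $|\lambda|>0$, carried by an open set $V$. For each $\varepsilon>0$ there are disjoint open sets $A,V'\subset V$ such that $\lambda(A)\ge(1-\varepsilon)|\lambda|$ and the measure*
$$\lambda'(B)=\sum_I\int_I\mathbb P_y(X_{\tau_I}\in B\cap V')\,\lambda(dy)$$
*is absolutely continuous with $|\lambda'|\ge(1-\varepsilon)|\lambda|/2$. Here $I$ ranges over the components of $A$, which are bounded.*

*Proof.* Fix $\delta>0$ with $1/(1+\delta)>1-\varepsilon$. The Laplace–Stieltjes transform of $W$ is $\theta/\psi(\theta)$. By Karamata's Tauberian theorem [1, Theorem 1.7.1′], $W$ is regularly varying at $0$ with index $1$.

Let $0<\xi<1$ and $\tau=\tau_{(0,\ell)}$. By (2.1), $\mathbb P_{\ell\xi}(X_\tau\le0)\to1-\xi$ as $\ell\downarrow0$. Lemma 2.1(1) gives
$$\mathbb P_{\ell\xi}(X_\tau\le0)+\delta\,\mathbb P_{\ell\xi}(X_\tau\le-\delta\ell)\le1-\xi.$$
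As $\sigma=0$, the exit law has no atom at $0$. Hence
$$\gamma_\ell(\xi):=\mathbb P_{\ell\xi}(-\delta\ell<X_\tau<0)\longrightarrow1-\xi.$$

Put $c_j=j(1+\delta)\ell$, and retain those $j\in\mathbb Z$ for which $[c_j-\delta\ell,c_j+\ell]\subset V\cap[-1/\ell,1/\ell]$. With unions and sums taken over the retained indices, set
$$A=\bigcup_j(c_j,c_j+\ell),\qquad V'=\bigcup_j(c_j-\delta\ell,c_j),\qquad f_\ell(\xi)=\ell\sum_jf(c_j+\ell\xi),$$
where $f$ is the density of $\lambda$.

Then $f_\ell\to|\lambda|/(1+\delta)$ in $L^1(0,1)$. For $f\in C_c(V)$ this is convergence of Riemann sums. The general case follows because $f\mapsto f_\ell$ is an $L^1$ contraction. Consequently,
$$\lambda(A)=\int_0^1f_\ell\to\frac{|\lambda|}{1+\delta},\qquad|\lambda'|\ge\int_0^1\gamma_\ell f_\ell\to\frac{|\lambda|}{2(1+\delta)}.$$
Take $\ell$ small. Absolute continuity of $\lambda'$ follows from (2.3). ∎

*Proof of Proposition 3.2.* Choose $\varepsilon_j\in(0,1)$ with $\prod_{j\ge0}(1-\varepsilon_j)\ge1-\varepsilon$. Let $A_0=(0,\infty)$ and $V_0=(-\infty,0)$. Let $\lambda_0$ be the exit law from $A_0$ under $\mathbb P_x$. It is absolutely continuous and carried by $V_0$. Since $W(0+)=0$, (2.1) allows us to choose $x>0$ with $|\lambda_0|\ge1-\varepsilon_0$.

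For $j\ge1$, apply Lemma 3.3 to $(V_{j-1},\lambda_{j-1},\varepsilon_j)$ to obtain $(A_j,V_j,\lambda_j)$. The open sets $A_j$ are pairwise disjoint, so their components are the components of $U=\bigcup_jA_j$. By (3.1),
$$p_k(x)\ge\lambda_{k-1}(A_k)\ge2^{1-k}\prod_{j=0}^k(1-\varepsilon_j).\qquad∎$$

## 4. The rate of convergence

**Proposition 4.1.** *For every $k\ge1$,*
$$\rho_k(X)=\sup\{\mathbb P_x(N_U>k):U\subset\mathbb R\text{ open},\ x\in\mathbb R\}. \tag{4.1}$$
*The supremum in (1.1) is unchanged if we allow only rewards $g\in C_b^\infty$ for which $\{\mathcal Lg>0\}$ has finitely many components and $\mathcal Lg<0$ outside a compact set.*

We prove this through three lemmas. The first gives the upper bound.

**Lemma 4.1.** *Suppose that $M=\|v-g\|<\infty$. Let $\varepsilon>0$, and let $p_k$ correspond to the open set $U=\{v-g>\varepsilon\}$. Then $v-T^kg\le\varepsilon+Mp_k$ for all $k\ge0$.*

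*Proof.* For every finite stopping time $\tau$,
$$\mathbb E_x[g(X_\tau)]\le v(x)-\varepsilon\,\mathbb P_x(X_\tau\in U). \tag{4.2}$$
Suppose that $U$ contains a half-line $(a,\infty)$, and let $x>a$. By (2.1), the last probability is at least $\psi'(0+)W(x-a)$ for every $\tau$. This contradicts the definition of $v(x)$. So every component of $U$ is bounded above.

Next we show that $H_Jv=v$ for every bounded open interval $J\subset U$. Choose $\tau$ with $\mathbb E_x[g(X_\tau)]\ge v(x)-\delta$. By (4.2), $\mathbb P_x(\tau<\tau_J)\le\delta/\varepsilon$. Optional sampling on $\{\tau\ge\tau_J\}$ gives
$$v(x)-\delta\le\frac\delta\varepsilon\sup_Jg+H_Jv(x).$$
Letting $\delta\downarrow0$ proves the claim.

Put $e_k=v-T^kg$. It follows that $e_{k+1}\le H_Je_k$ for every such $J$. The asserted bound holds for $k=0$. It also holds off $U$ for all $k$, because $e_k\le e_0$.

Assume the bound for $k$. On a bounded component $I$, (3.1) gives $e_{k+1}\le H_Ie_k\le\varepsilon+Mp_{k+1}$. On a component $(-\infty,b)$, take $J=(a,b)$ to get
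$$e_{k+1}(x)\le\varepsilon+M\left(1-\frac{W(x-a)}{W(b-a)}\right).$$
The right side tends to $\varepsilon$ as $a\to-\infty$. ∎

Call $U$ *simple* if it is a finite union of bounded open intervals with disjoint closures. Its *gaps* are the open intervals between consecutive components. The next lemma says that when time spent in a gap is costly, one exit interval cannot do the work of two.

**Lemma 4.2.** *Let $U$ be simple. Let $\mu\in\mathcal S_+$ not vanish identically on any gap, and put $w=1+G\mu$. For each $\varepsilon>0$ there is $\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and a reward satisfies $g\le w-\eta\mathbf 1_U$, then*
$$T^kg\le w-\eta(p_k-k\varepsilon)\quad\text{for all }k\ge0.$$

*Proof.* We first find $\eta_0$ such that, for all bounded open intervals $J$ and all $k\ge1$,
$$p_k\le H_Jp_{k-1}+\varepsilon+\eta_0^{-1}G_J\mu. \tag{4.3}$$
This is clear off $U$. It is also clear off $J$, since $p_k\le p_{k-1}$.

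Let $x\in I\cap J$, where $I$ is a component of $U$. Put $Y=X_{\tau_I}$ and $B=\{\tau_I<\tau_J,\ Y\in U\}$. By (3.1) and the strong Markov property,
$$\begin{aligned}p_k(x)&\le\mathbb E_x[p_k(X_{\tau_J});\tau_J<\tau_I]+\mathbb E_x[p_{k-1}(X_{\tau_J});\tau_J=\tau_I]+\mathbb P_x(B)\\&\le H_Jp_{k-1}(x)+\mathbb P_x(B).\end{aligned}$$
It remains to show that
$$\mathbb P_x(B)\le\varepsilon+\eta_0^{-1}G_J\mu(x). \tag{4.4}$$

We may assume $\mathbb P_x(B)>0$. On $B$ the point $Y\in J$ lies in a lower component, so $J$ contains the gap directly below $I$. Let $d$ be the smallest length of a gap. A non-increasing sub-probability density is at most $1/s$ at the point $s$. By Lemma 2.1(3), the law of $Y$ on $U$ therefore has density at most $1/d$. Hence
$$\mathbb P_x(B,\ Y<\inf J+\varepsilon d)\le\varepsilon.$$

Choose $r,\alpha>0$ so that every gap contains an interval $(c-r,c+r)$ on which $\mu\ge\alpha$, and take the one in the gap below $I$. From any $y\in[\inf J+\varepsilon d,c]$, the process reaches $c$ before $\tau_J$ with probability at least $\psi'(0+)W(\varepsilon d)$. Thus
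$$G_J\mu(y)\ge\eta_0:=\psi'(0+)W(\varepsilon d)\,\alpha\,\mathbb E_0[\tau_{(-r,r)}]>0.$$
The strong Markov property at $\tau_I$ gives $G_J\mu(x)\ge\eta_0(\mathbb P_x(B)-\varepsilon)$. This proves (4.4), and hence (4.3).

The conclusion holds for $k=0$. If it holds for $k-1$, then (2.5) and (4.3) give
$$H_JT^{k-1}g\le w-G_J\mu-\eta H_Jp_{k-1}+\eta(k-1)\varepsilon\le w-\eta(p_k-k\varepsilon).$$
Take the supremum over $J$. ∎

**Lemma 4.3.** *The supremum in (4.1) is unchanged if it is restricted to simple sets. Moreover, suppose that processes $X^{(i)}$ converge to $X$ uniformly on compact time intervals, in $\mathbb P_x$-probability. Then their component counts satisfy*
$$\liminf_i\mathbb P_x(N_U^{(i)}>k)\ge\mathbb P_x(N_U>k)$$
*for every open $U$.*

*Proof.* Let $I_1,I_2,\dots$ be the components of $U$. The sets
$$U_j=\bigcup_{l\le j}\{y\in I_l:|y|<j,\ \operatorname{dist}(y,U^c)>1/j\}$$
are simple and increase to $U$. Let $\tau^*=\lim_j\tau_{U_j}\le\tau_U$. On $\{\tau^*<\infty\}$, quasi-left-continuity gives $X_{\tau^*}=\lim_jX_{\tau_{U_j}}\notin U$. So $\tau^*=\tau_U$ almost surely.

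On $\{N_U>k\}$ there are therefore $j$ and $t<\tau_{U_j}$ such that $X$ meets $k+1$ components of $U$ by time $t$. Then $N_{U_{j'}}>k$ for all $j'\ge j$. Also, every path sufficiently close to $X$ on $[0,t]$ stays in $U$ and meets the same components. Both claims follow from Fatou's lemma, applied along almost surely convergent subsequences for the second. ∎

*Proof of Proposition 4.1.* Letting $\varepsilon\downarrow0$ in Lemma 4.1 shows that $\rho_k(X)$ is at most the right side of (4.1).

Conversely, let $U$ be simple and non-empty. Choose $u\in C_c^\infty$ with $\mathbf 1_U\le u\le1$ that vanishes on a subinterval of each gap. Choose $0\le\mu\in C_c^\infty$ with $\mu u=0$ that is non-zero somewhere in each gap.

Given $\varepsilon>0$, take $\eta=\min(\eta_0,1)$ and $g=1+G\mu-\eta u$. By Lemma 2.2, $v=1+G\mu$ and $\|v-g\|=\eta$. By Lemma 4.2,
$$\frac{\|v-T^kg\|}{\|v-g\|}\ge\|p_k\|-k\varepsilon.$$
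Together with Lemma 4.3, this proves (4.1).

For the last assertion, note that $\mathcal Lg\le0$ off the support of $u$. Let $\mu_0(x)=e^{-x^2}$ and $g_\delta=g+\delta G\mu_0$ for $\delta>0$. Then $\mathcal Lg_\delta=\mathcal Lg-\delta\mu_0$ is negative off that support. By Sard's theorem applied to $\mathcal Lg/\mu_0$, it has finitely many zeros for almost every $\delta$. The maps $g\mapsto v$ and $g\mapsto T^kg$ are $1$-Lipschitz in the supremum norm, so the ratio for $g_\delta$ converges to the ratio for $g$ as $\delta\downarrow0$. ∎

**Corollary 4.1.** *The following hold for all $k\ge1$.*

1. *$\rho_k(X)\le2^{1-k}$.*
2. *Equality holds if $\sigma=0$ and $\psi$ is regularly varying at infinity with index $2$.*
3. *If $\nu=0$, then $\rho_k(X)=0$. If $\nu\ne0$, then $\rho_k(X)\ge c^k$ for some $c>0$ depending only on $X$.*

*Proof.* Parts (1) and (2) follow from Propositions 3.1, 3.2 and 4.1. If $\nu=0$, then $N_U\le1$.

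If $\nu\neq0$, rescale space so that $4$ belongs to its support, and take $U=\mathbb R\setminus3\mathbb Z$. By Remark 2.1, the process started at $2$ leaves $(0,3)$ into $(-5/2,-3/2)$ with positive probability. From there it reaches $-1$ before leaving $(-3,0)$ with probability at least $W(1/2)/W(2)$. By periodicity, $p_k(2)\ge c\,p_{k-1}(-1)=c\,p_{k-1}(2)$ for some $c>0$. ∎

For a discount rate $q>0$, define $v_q$ and $T_q$ by inserting the factor $e^{-q\tau}$ in the expectations. Let $\Phi(q)$ be the positive root of $\psi=q$, and put $\|f\|_q=\sup_xe^{-\Phi(q)x}|f(x)|$.

**Corollary 4.2.** *Let $q>0$, and drop Assumption 1(1). If $\|v_q-g\|_q<\infty$, then*
$$\|v_q-T_q^kg\|_q\le2^{1-k}\|v_q-g\|_q.$$

*Proof.* As in [4, Section 4], change the measure by the martingale $e^{\Phi(q)(X_t-x)-qt}$. The new process is spectrally negative with mean $\psi'(\Phi(q))>0$. Multiplication by $e^{-\Phi(q)x}$ turns $v_q$ and $T_q^kg$ into the undiscounted value and iterates for the reward $e^{-\Phi(q)x}g(x)$. Here we use that, by Fatou's lemma, bounded stopping times suffice in both value functions. Now apply Corollary 4.1(1). ∎

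## 5. Failure of finite termination

**Proposition 5.1.** *Suppose that $\nu\ne0$. There is a positive reward $g\in C_b^\infty$ with the following properties.*

1. *The set $\{\mathcal Lg>0\}$ is a single bounded interval, and $\mathcal Lg<0$ outside a compact set.*
2. *The continuation region is bounded below and has infinitely many components.*
3. *$T^kg\ne v$ for every $k$.*

The idea is that a continuation interval makes waiting profitable one jump length to its right, even where $g$ is strictly superharmonic. The first interval is supplied by the following lemma.

**Lemma 5.1.** *For each $r>0$ there is a smooth function $u_0$ supported in $[-5r,5r]$, with $0\le u_0\le1/2$ and $\{\mathcal Lu_0<0\}=(-2r,2r)$.*

*Proof.* Let $I=(-4r,4r)$, and let $\varphi\ge0$ be smooth and positive exactly on $(-r,r)$. Put $u_0=\varphi*G_I\varphi$. It is smooth, non-negative and supported in $[-5r,5r]$. Consider the bounded function
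$$R(x)=G\varphi(x)-G_I\varphi(x)=\mathbb E_x\int_{\tau_I}^\infty\varphi(X_t)\,dt.$$
For a finite stopping time $S$, the strong Markov property gives $\mathbb E_xR(X_S)\le R(x)$, with equality if $S\le\tau_I$.

Take $S=\inf\{t:|X_t-X_0|\ge\delta\}$ and convolve with $\varphi$. We obtain
$$\mathbb E_x(\varphi*R)(X_S)\le(\varphi*R)(x),$$
with equality when $|x|+\delta\le3r$. Dynkin's formula, with $\delta\downarrow0$, shows that $\mathcal L(\varphi*R)$ is non-positive everywhere and zero on $(-3r,3r)$. Now
$$\mathcal Lu_0=-\varphi*\varphi-\mathcal L(\varphi*R),$$
and $\varphi*\varphi$ is positive exactly on $(-2r,2r)$. Multiplying $u_0$ by a small constant completes the proof. ∎

*Proof of Proposition 5.1.* Take $z_0>0$ in the support of $\nu$. Put $r=z_0/12$, and let $u_0$ be as in Lemma 5.1. Choose $r=r_0>r_1>r_2>\dots>r/2$ and set
$$I_j=(jz_0-r_j,\ jz_0+r_j).$$
By the minimum principle, $u_0>0$ on $(-2r,2r)\supset I_0$.

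For $j\ge1$ we choose recursively a smooth $u_j\ge0$ that is positive exactly on $I_j$. If $x\in\overline{I_j}$, then $x-z_0\in I_{j-1}$ and $u_{j-1}$ vanishes near $x$. Hence
$$\mathcal Lu_{j-1}(x)=\int u_{j-1}(x-z)\,\nu(dz)>0.$$
We can therefore take $u_j$ so small that it and its first $j$ derivatives are bounded by $2^{-j}$, and
$$\|\mathcal Lu_j\|<\min_{\overline{I_j}}\mathcal Lu_{j-1}.$$
The supports are disjoint, so $u=\sum_{j\ge0}u_j$ belongs to $C_b^\infty$ and $u\le1/2$. Also $\mathcal Lu=\sum_j\mathcal Lu_j$.

Let $\mu\in\mathcal S_+$ vanish exactly on the support of $u$, and put $g=1+G\mu-u$. Lemma 2.2 gives $v=1+G\mu$ and $C=\{u>0\}$. This proves (2).

For (1), we examine $\mathcal Lg=-\mu-\mathcal Lu$ on three sets.

* Off the support of $u$, we have $\mu>0$ and $\mathcal Lu\ge0$. So $\mathcal Lg<0$.
* On $\overline{I_j}$ with $j\ge1$, we have $\mathcal Lu\ge\mathcal Lu_j+\mathcal Lu_{j-1}>0$. So $\mathcal Lg<0$.
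* On the support of $u_0$, we have $\mathcal Lg=-\mathcal Lu_0$, because there are no upward jumps.

Thus $\{\mathcal Lg>0\}=(-2r,2r)$, and $\mathcal Lg<0$ outside $[-5r,5r]$.

For (3), fix $k\ge1$ and let $U=\bigcup_{j=0}^k(jz_0-r/2,\ jz_0+r/2)$. This set is simple, $\inf_Uu>0$, and $\mu$ is positive somewhere in each gap. By Remark 2.1, $p_k(kz_0)>0$. Apply Lemma 4.2 with $\varepsilon<p_k(kz_0)/k$ and $\eta=\min(\eta_0,\inf_Uu)$. It gives $T^kg(kz_0)<v(kz_0)$. ∎

**Remark 5.1.** Suppose that $X$ also satisfies Assumption 1 of [4], as does the process with exponential jumps used in the examples there. The reward above then satisfies Assumptions 1 and 2 of [4], with $n=1$. It does not attain its supremum, because $v$ is non-increasing and $g=v$ is strictly decreasing near $-\infty$.

For $a<-5r$, its smooth Gerber–Shiu function in the sense of [4] is
$$h_a(x)=v(x)+\int_a^xW(x-y)\mu(y)\,dy>g(x),\qquad x>a.$$
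So the first threshold of the procedure satisfies $a_1>-\infty$. This is the sense in which Condition (A) is used in [4], although it is printed there with "$=-\infty$".

By (2.4) and Proposition 5.1(3), no finite number of steps produces $v$. This contradicts the bound $m\le n$ of [4, Proposition 5.2]. The last step of the proof there uses $v=H_{a_i,b_i}g$ on the $i$-th interval, whereas the construction gives $v=H_{a_i,b_i}g^{i-1}$, with $g^{i-1}$ the previous iterate. The two differ when $X$ can jump into an earlier interval, where $g^{i-1}>g$.

## 6. Examples

### 6.1. Exponential jumps

Let $X$ have drift $c$ and jumps arriving at rate $\lambda$, with exponential sizes of mean $1/\alpha$. Assume $\varrho=\lambda/(c\alpha)<1$. We compute $\rho_k(X)$ exactly. After scaling we may take $\alpha=1$, and then $W(x)$ is proportional to $1-\varrho e^{-(1-\varrho)x}$.

By (2.3), the undershoot at a downward exit is standard exponential. Given that the process lands in a component of length $\ell$, its depth below the top of that component has density $e^{-s}/(1-e^{-\ell})$ on $(0,\ell)$. The next exit is then downward with probability
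$$\beta(\ell)=\int_0^\ell\frac{e^{-s}}{1-e^{-\ell}}\left(1-\frac{W(\ell-s)}{W(\ell)}\right)ds=\frac{1}{e^{(1-\varrho)\ell}-\varrho}\left(\frac{1-e^{-\varrho\ell}}{1-e^{-\ell}}-\varrho\right).$$

Let $\beta=\sup_{\ell>0}\beta(\ell)$. The first exit is downward with probability at most $\varrho$, so $p_k\le\varrho\beta^{k-1}$ for every $U$. For $U=\mathbb R\setminus\{0,-\ell,-2\ell,\dots\}$ we have $p_k(0+)=\varrho\beta(\ell)^{k-1}$. Proposition 4.1 therefore gives
$$\rho_k(X)=\varrho\,\beta^{k-1}.$$
For the parameters $(c,\lambda,\alpha)=(1.2,1,1.5)$ of [4, Section 6], we have $\varrho=5/9$ and, numerically, $\beta\approx0.124$.

### 6.2. An extremal process

Following the method of [7] for building exponents from Bernstein functions, consider
$$\psi(\theta)=\frac{\theta^2}{\log(1+\theta)}=\int_0^1\theta(1+\theta)^s\,ds.$$
This is the exponent of the process with mean $1$, no Gaussian part, and
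$$\nu(z,\infty)=e^{-z}\int_0^1\frac{s\,z^{-1-s}}{\Gamma(1-s)}\,ds.$$
By Corollary 4.1(2), $\rho_k(X)=2^{1-k}$ for every $k$.

Now remove the compensated jumps of size less than $\delta$. The resulting process $X^{(\delta)}$ is a positive drift minus a compound Poisson process with a jump density, and it still has mean $1$. By Doob's inequality, it converges to $X$ uniformly on compact time intervals, in probability. Lemma 4.3, Proposition 4.1 and Corollary 4.1(1) give
$$\lim_{\delta\downarrow0}\rho_k(X^{(\delta)})=2^{1-k}.$$
The same holds if we add $\delta$ times an independent Brownian motion.

Hence $2^{1-k}$ is the best uniform constant in each of the two classes of processes treated in [4]. By the last assertion of Proposition 4.1, this remains true for rewards satisfying Assumptions 1 and 2 of that paper.

### 6.3. Jumps in both directions

Let $X$ be a compound Poisson process of rate $1$ with $N(1,1)$ jumps. It drifts to $+\infty$ but is not spectrally negative. We claim that $\rho_k(X)=1$ for all $k$.

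For a simple set $U$, define $p_k$ by (3.1). Take $u$ and $\mu$ as in the proof of Proposition 4.1. By transience, $G\mu$ is bounded and continuous, and the exit time from $\{u>0\}$ is finite. So the conclusion of Lemma 2.2 holds.

In Lemma 4.2, spectral negativity was used only to prove (4.4). In the present case, on the event $B$ the interval $J$ contains a gap and $Y$ lies in the bounded set $U$. With probability bounded below, the next jump lands in the part of that gap where $\mu\ge\alpha$. The process then stays there for a time of mean $1$. Thus (4.4) holds again, and $\rho_k(X)\ge\|p_k\|$.

Finally, let $U$ contain $0$ and consist of very short intervals that cover all but a small measure of a large interval $(-R,R)$. With probability arbitrarily close to $1$, each of the first $k$ jumps from $0$ leaves the current component and lands in $U$. So $p_k(0)$ is arbitrarily close to $1$, which proves the claim.

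## Appendix A. Proof of Lemma 3.1

For admissible $h$ and $0\le s_1\le s_2$,
$$\int_{s_1}^{s_2}(h-1)\le\min(s_1,\ s_2-s_1). \tag{A.1}$$
The first bound comes from $\int_{s_1}^{s_2}h\le\int_0^{s_2}h\le s_2$, and the second from $h\le2$.

*Step 1: tent functions.* For $0<a<1$, let
$$\omega_a(\xi)=\min\left(\frac\xi a,\ \frac{1-\xi}{1-a}\right),\qquad0<\xi<1,$$
and put $c=a+d$. For $0<y<1$, the set where $\omega_a(s-d)>1-y$ is the interval $(c-ay,\ c+(1-a)y)$. Intersect it with $(0,\infty)$, apply (A.1) and integrate in $y$. This gives
$$\int_0^\infty\omega_a(s-d)(h(s)-1)\,ds\le\mathcal E:=\int_0^1\min\big((c-ay)_+,\ y\big)\,dy.$$
It suffices to show that $\mathcal E\le\mathcal G:=\int_0^\infty s\,\omega_a(s-d)\,ds$.

If $d\ge0$, then $\mathcal G=d/2+(1+a)/6$. For $d\ge1$ this is at least $1/2\ge\mathcal E$. For $0\le d\le1$,
$$\mathcal E=\frac12-\frac{(1-d)^2}{2(1+a)},\qquad\mathcal G-\mathcal E=\frac{1+a}2\left[\left(\frac{1-d}{1+a}-\frac12\right)^2+\frac1{12}\right]>0.$$

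If $-a<d\le0$, then $0<c\le a$ and
$$\frac{2\mathcal E}{c^2}=\frac1{a(1+a)},\qquad\frac{2\mathcal G}{c^2}=1+\frac{1-a}c+\frac{(1-a)^2}{3c^2}-\frac c{3a}.$$
The second expression decreases in $c$, while the first does not depend on $c$. So the inequality follows from the case $c=a$, which is the case $d=0$ treated above.

If $d\le-a$, then $\mathcal E=0$. This proves the lemma for $\omega_a$. By dominated convergence it also holds for $\omega_0(\xi)=1-\xi$ and $\omega_1(\xi)=\xi$.

*Step 2: reduction to a one-parameter family of $h$.* For $r\ge0$, define the admissible function
$$h_r=2\cdot\mathbf 1_{(r,2r)}+\mathbf 1_{[2r,\infty)}.$$
It gives equality in (A.1) whenever $r$ lies between $s_1$ and $s_2/2$, in either order.

By unimodality, the non-empty sets $\{s>0:\omega(s-d)>t\}$, $t>0$, are nested intervals. Call their endpoints $s_1(t)\le s_2(t)$. The function $s_1$ is non-decreasing and $s_2$ is non-increasing. Hence the compact segments with endpoints $s_1(t)$ and $s_2(t)/2$ intersect pairwise, and so they have a common point $r$.

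For this $r$, the function $h_r$ gives equality in (A.1) on every level set. Integrating over $t$ yields
$$\int_0^\infty\omega(s-d)h(s)\,ds\le\int_0^\infty\omega(s-d)h_r(s)\,ds.$$
So it is enough to treat $h=h_r$.

*Step 3: comparison with a tent.* With $s=\xi+d$, put
$$\chi(\xi)=(1+s-h_r(s))\mathbf 1_{\{s>0\}}.$$
We must show that $\int_0^1\omega\chi\ge0$. The function $\chi$ is negative exactly when $r<s<\min(2r,1)$. If this never happens for $\xi\in(0,1)$, there is nothing to prove. Otherwise $\{\xi\in(0,1):\chi(\xi)<0\}$ is an interval $(\xi_1,\xi_2)$ of length at most $1/2$. Define
$$\tilde\omega(\xi)=\min\left(\frac{\omega(\xi_1)}{\xi_1}\,\xi,\ \ \frac{\omega(\xi_2)}{1-\xi_2}\,(1-\xi)\right).$$
The first entry is omitted if $\xi_1=0$, and the second if $\xi_2=1$. These two cases cannot occur together. So $\tilde\omega$ is a non-negative multiple of some $\omega_a$ with $a\in[0,1]$.

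The monotonicity of $\omega(\xi)/\xi$ and of $\omega(\xi)/(1-\xi)$ gives $\omega\le\tilde\omega$ on $(\xi_1,\xi_2)$, and $\omega\ge\tilde\omega$ on the rest of $(0,1)$. Thus $(\omega-\tilde\omega)\chi\ge0$. By Step 1,
$$\int_0^1\omega\chi\ge\int_0^1\tilde\omega\chi\ge0.\qquad∎$$
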